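# A short proof that a minimum 4-partition of a submodular function can be found in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** Hirayama, Liu, Makino, Shi and Xu showed that a minimum 4-partition of a submodular function on $n$ elements, given by a value oracle, can be found in $O(n^6\tau(n))$ time, where $\tau(n)$ is the time for submodular function minimization. We give a short, self-contained proof of the same bound by a different algorithm. Every contraction is read off from a 2-partition, and a single uncrossing inequality suffices. We need neither the compatibility of 3- and 4-partitions nor an algorithm for size-constrained 3-partitions.

**Keywords** Submodular function · Minimum partition · Uncrossing

**Mathematics Subject Classification** 90C27

## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. A *$k$-partition* $\mathscr P$ divides $V$ into $k$ nonempty parts, and its value is $f(\mathscr P)=\sum_{X\in\mathscr P}f(X)$. Given a value oracle for a submodular $f$, the minimum $k$-partition problem asks for a $k$-partition of least value.

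The problem contains minimum $k$-cut in graphs and hypergraphs, which are solvable in polynomial time for fixed $k$ [1, 2]. For general submodular functions, the case $k=2$ is solved by Queyranne's algorithm [8]. Okumoto, Fukunaga and Nagamochi [7] solved $k=3$, building on work of Xiao [11]. Hirayama, Liu, Makino, Shi and Xu [5] solved $k=4$ in $O(n^6\tau(n))$ time, where $\tau(n)$ is the time for submodular function minimization. Recently, Liu, Shi and Xu [6] extended that method to $k=5$, using the result for $k=4$ as a subroutine.

The proof in [5] has two main components. The first is a compatibility theorem, which compares a minimum 4-partition with a minimum *non-trivial* 3-partition, that is, one with at most one singleton part. It is proved by a case analysis of $3\times4$ intersection patterns. The second is an algorithm for finding such a 3-partition, with a case analysis of its own. The proof also relies on the algorithm of [7] and on cut enumeration [10].

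**Our results** We reprove the main theorem of [5]: for every submodular $f$ on $n\ge4$ elements, a minimum 4-partition can be found in $O(n^6\tau(n))$ time (Theorem 5.1). Both components above are avoided, and the only outside tool is submodular function minimization [3]. The further result of [5] on size-constrained 3-partitions is neither used nor reproved.

The idea is a dichotomy. Let $\mathscr Y$ be a minimum 4-partition, and let $\mu$ be the most that can be saved by merging two of its parts. If some 2-partition with at least three elements on each side has value at most $f(\mathscr Y)-2\mu$, it tells us what to contract. If none does, we search for the merged 3-partition instead. Splitting any of its parts costs at least $\mu$, while merging any two saves less than $\mu$, and the same contraction rule applies.

Several ingredients are borrowed. The two-way recursion and the case $k=3$ come from [7, 11]. Our uncrossing inequality is a standard one [4, 5, 7], and a general form is [6, Lemma 2.2]. The pivots of Sect. 4 are a variant of the crosses in [5, Sect. 5], where 2-partitions with at least four elements on each side are also used. The last step of the algorithm is greedy splitting [12]. For graphs, the weight between two parts of an optimum is compared with the minimum cut in [9]. What we add is the dichotomy and the rule of contracting a best pair in a small side.

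Section 2 fixes notation. Section 3 states the structural results and derives the algorithm from them, and Sect. 4 proves them. Section 5 bounds the running time, and Sect. 6 closes with a remark.

## 2 Preliminaries

Throughout, $f$ is submodular. A partition is *$s$-size* if every part has at least $s$ elements. A set is *noncrossing* with a partition if it lies inside one part. The parts of a 2-partition are its *sides*, and we write $d(X)=f(X)+f(V\setminus X)$.

Let $f|_U$ be the restriction of $f$ to subsets of $U$, and let $f_{/U}$ be obtained by contracting $U$ to one element. Both are submodular. We identify the sets and partitions of a contracted ground set with their expansions in $V$, but sizes are always counted in the ground set at hand.

For disjoint sets $A,B$, put
$$I(A,B)=f(A)+f(B)-f(A\cup B),$$
and write $I(a,b)$ for $I(\{a\},\{b\})$. Splitting a part $A\cup B$ into $A$ and $B$ adds $I(A,B)$ to the value of a partition. We have
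$$I(A',B')\le I(A,B)\qquad\text{for }A'\subseteq A,\ B'\subseteq B. \tag{1}$$
Indeed, submodularity for $A$ and $A'\cup B$ gives $I(A',B)\le I(A,B)$, and $I$ is symmetric.

The *core* of a set $X$ with $|X|\ge2$ is $X$ itself if $|X|\ge8$. Otherwise it is a pair $\{a,b\}\subseteq X$ maximizing $I(a,b)$, with ties broken arbitrarily.

## 3 Contraction guided by 2-partitions

Each of the three statements below gives conditions under which the core of one side of a 2-partition can be contracted safely. They are proved in Sect. 4. The first is the known property for $k=3$ [7].

**Lemma 3.1** *Let $n\ge19$, and suppose that some minimum 3-partition is 2-size. Let $\{C,D\}$ be a minimum 2-size 2-partition. Then $C$ or $D$ is noncrossing with some minimum 3-partition.*

The next two statements are the two halves of the dichotomy.

**Theorem 3.1** *Let $n\ge19$, and suppose that every minimum 4-partition is 4-size. Let $\mathscr Y=\{Y_1,\dots,Y_4\}$ be one of them, and let $\mu=\max_{i\ne j}I(Y_i,Y_j)$. Let $\{C,D\}$ be a minimum 3-size 2-partition, and suppose that $d(C)\le f(\mathscr Y)-2\mu$. Then the core of $C$ or of $D$ is noncrossing with some minimum 4-partition, or $C$ is the union of two parts of $\mathscr Y$.*

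For a real number $\mu$, call a 3-partition $\mathscr Z=\{Z_1,Z_2,Z_3\}$ *$\mu$-stable* if

- (S1) every 4-partition has value at least $f(\mathscr Z)+\mu$, and
- (S2) every 3-size 2-partition has value greater than $f(\mathscr Z)-\mu$.

Contracting a subset of a part of $\mathscr Z$ preserves both conditions. By (S1), whenever a part of a 3-partition of value at most $f(\mathscr Z)$ is split into nonempty sets $A$ and $B$,
$$I(A,B)\ge\mu. \tag{2}$$
By (S2), if $\mathscr Z$ is 3-size and $\{i,j,l\}=\{1,2,3\}$, then
$$I(Z_j,Z_l)=f(\mathscr Z)-d(Z_i)<\mu. \tag{3}$$

**Theorem 3.2** *Let $n\ge19$, let $\mathscr Z$ be a 5-size $\mu$-stable 3-partition, and let $\{C,D\}$ be a minimum 4-size 2-partition. Then the core of $C$ or of $D$ is noncrossing with $\mathscr Z$.*

### 3.1 The algorithm

For $s\in\{2,3,4\}$, define a tree $T_s(f)$ of contractions of $f$, with root $f$. A node $g$ with at most 18 elements is a leaf. At any other node $g$, compute a minimum $s$-size 2-partition $\{C,D\}$ of $g$. One child of $g$ is obtained by contracting the core of $C$, and the other by contracting the core of $D$.

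Let $L_s(f)$ consist of the nonempty sets of at most $s$ elements at each node, together with all nonempty sets at each leaf. We regard its members as subsets of $V$.

The algorithm appears in Fig. 1. MIN2PARTITION returns a minimum 2-partition. A candidate is skipped if it asks to divide a set into more parts than the set has elements.

```
MIN3PARTITION(f):
  for U ∈ L₂(f)
      add candidate {U} ∪ MIN2PARTITION(f|V∖U)
  return a candidate of least value

MIN4PARTITION(f):
  for U ∈ L₃(f)
      add candidate {U} ∪ MIN3PARTITION(f|V∖U)
  for each node g of T₃(f) and each U ∈ L₄(g)
      𝒳 ← {U} ∪ MIN2PARTITION(f|V∖U)
      for A ∈ 𝒳
          add candidate (𝒳 ∖ {A}) ∪ MIN2PARTITION(f|A)
  return a candidate of least value
```

**Fig. 1** The algorithms for $k=3$ and $k=4$. In each, $V$ is the ground set of the input

Say that a partition *survives* at a node if it is the expansion of a partition of that node's ground set.

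For MIN3PARTITION, take a deepest node of $T_2(f)$ at which a minimum 3-partition survives. By Lemma 3.1, the node is a leaf or the partition has a singleton part there. So one of its parts is in $L_2(f)$, and the algorithm is correct.

**Proposition 3.1** *For $n\ge 4$, MIN4PARTITION returns a minimum 4-partition.*

*Proof* Take a deepest node $g$ of $T_3(f)$ at which some minimum 4-partition of $f$ survives. Every minimum 4-partition of $g$ is then minimum for $f$. If one of them has a part in $L_3(f)$, the first loop finds an optimum. So assume that $g$ is not a leaf and that all its minimum 4-partitions are 4-size. Let $\mathscr Y$ be one of them, numbered so that $\mu=I(Y_1,Y_2)$ is the largest $I(Y_i,Y_j)$. Let $\{C,D\}$ be the 2-partition computed at $g$.

*Case 1: $d(C)\le f(\mathscr Y)-2\mu$.* No optimum survives at a child of $g$, so by Theorem 3.1, $C$ is the union of two parts of $\mathscr Y$. Then $|C|\ge8$, so $g_{/C}$ is a child of $g$, and $C\in L_4(g_{/C})$. The second loop finds an optimum with $U=A=C$.

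*Case 2: $d(C)>f(\mathscr Y)-2\mu$.* The partition $\mathscr Z=\{Y_1\cup Y_2,Y_3,Y_4\}$ has value $f(\mathscr Y)-\mu$, so it is $\mu$-stable for $g$. Take a deepest node of $T_4(g)$ at which $\mathscr Z$ survives. By Theorem 3.2, the node is a leaf or $\mathscr Z$ has a part of size at most 4 there. So some part $U$ of $\mathscr Z$ is in $L_4(g)$.

Let $Z',Z''$ be the other two parts. By (3) at $g$, we have $I(Z',Z'')<\mu$. Any other 2-partition $\{A,B\}$ of $V\setminus U$ splits $Z'$ or $Z''$. Since (S1) also holds for $f$, (1) and (2) give $I(A,B)\ge\mu$. Hence $\{Z',Z''\}$ is the unique minimum 2-partition of $f|_{V\setminus U}$. The second loop therefore computes $\mathscr X=\mathscr Z$, and it finds an optimum when it splits $Y_1\cup Y_2$. □

## 4 Proofs of Lemma 3.1 and Theorems 3.1 and 3.2

Let $\{C,D\}$ be a minimum $s$-size 2-partition, and let $\mathscr Z=\{Z_1,\dots,Z_k\}$ be any $s$-size $k$-partition. Write $C_i=C\cap Z_i$ and $D_i=D\cap Z_i$. Call $i$ a *pivot of $C$* if $|D_i|\ge s$ and $C_j\neq\emptyset$ for all $j\ne i$. Pivots of $D$ are defined by exchanging $C$ and $D$, and statements about pivots apply to both sides.

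**Lemma 4.1**

(a) *If $i$ is a pivot of $C$, then $\mathscr P=\{D\cup Z_i\}\cup\{C_j:j\ne i\}$ is a $k$-partition with $f(\mathscr P)\le f(\mathscr Z)$.*

(b) *If $n>2k(s-1)$ and neither side has a pivot, then some side meets at most $k-2$ parts of $\mathscr Z$.*

*Proof* (a) Say $i=k$. Put $B_0=C$ and $B_j=B_{j-1}\cup Z_j$, so that $B_{k-1}=V\setminus D_k$. By submodularity,
$$\begin{aligned}
f(B_{j-1})+f(Z_j)&\ge f(B_j)+f(C_j)\qquad(1\le j<k),\\
f(D)+f(Z_k)&\ge f(D\cup Z_k)+f(D_k).
\end{aligned}$$
These sum to $d(C)+f(\mathscr Z)\ge d(D_k)+f(\mathscr P)$. The 2-partition $\{D_k,V\setminus D_k\}$ is $s$-size, so $d(D_k)\ge d(C)$.

(b) One of the $2k$ sets $C_i,D_i$ has at least $s$ elements, say $D_i$. As $i$ is not a pivot of $C$, the side $C$ misses some $Z_j$. Then $|D_j|=|Z_j|\ge s$. As $j$ is not a pivot of $C$ either, $C$ misses a second part. □

We use $(k,s)=(3,2)$, $(4,3)$ and $(3,4)$. In each case $n\ge19$ is enough for (b).

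*Proof of Lemma 3.1* Let $\mathscr Z$ be a minimum 3-partition that is 2-size. If one side has a pivot, the other side is noncrossing with the minimum 3-partition $\mathscr P$ of Lemma 4.1(a). Otherwise, some side is noncrossing with $\mathscr Z$ by Lemma 4.1(b). □

*Proof of Theorem 3.1* Take $\mathscr Z=\mathscr Y$. If one side has a pivot, the other side is noncrossing with the minimum 4-partition $\mathscr P$. So suppose that there is no pivot. By Lemma 4.1(b), and since the conclusion is symmetric in $C$ and $D$, we may assume $C\subseteq Y_1\cup Y_2$. We are done if $C$ lies in one part or equals $Y_1\cup Y_2$. So assume that $C_1$, $C_2$ and, say, $D_2$ are nonempty.

Since 1 is not a pivot of $D$, we have $|C_1|\le2$. Then $D_1\ne\emptyset$, and in the same way $|C_2|\le2$. Hence $3\le|C|\le4$, and we may assume $C_1=\{a,b\}$. The 4-partition $\{\{a\},\{b\},C_2,D\}$ is not 4-size, so it is not minimum. With (1), this gives
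$$f(\mathscr Y)<d(C)+I(C_1,C_2)+I(a,b)\le f(\mathscr Y)-\mu+I(a,b).$$
So $I(a,b)>\mu$, and the core of $C$ is a pair $\{u,v\}$ with $I(u,v)>\mu$. By (1), $u$ and $v$ lie in the same part of $\mathscr Y$. □

*Proof of Theorem 3.2* We may assume that neither side is noncrossing with $\mathscr Z$. We first show the following, for $\{i,j,l\}=\{1,2,3\}$.

$(*)$ *If $i$ is a pivot of $C$, then $|C_j|,|C_l|\le2$. The same holds for $D$.*

Since $D\not\subseteq Z_i$, we may assume $D_l\ne\emptyset$. By Lemma 4.1(a), (1) and (2),
$$f(\mathscr Z)\ge f(\mathscr P)=d(C_j)+I(C_l,D\cup Z_i)\ge d(C_j)+I(C_l,D_l)\ge d(C_j)+\mu .$$
The complement of $C_j$ contains $D$, so (S2) forces $|C_j|\le2$. Then $D_j\ne\emptyset$, and the same argument gives $|C_l|\le2$. This proves $(*)$.

By Lemma 4.1(b), we may assume that 3 is a pivot of $C$. Then $|C_1|,|C_2|\le2$, and so $|D_1|,|D_2|\ge3$. By $(*)$, 3 is not a pivot of $D$, which means $|C_3|\le3$. Thus $|C|\le7$, and the core of $C$ is a pair $\{u,v\}$.

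Next, $C$ has a pivot $i$ with $|C_j|=2$ for some $j\ne i$. We can take $i=3$ unless $|C_1|=|C_2|=1$. In that case $|C_3|\ge2$ and $|D_1|\ge4$, so 1 is a pivot of $C$, and $|C_3|=2$ by $(*)$.

The pair $C_j=\{a,b\}$ is a part of the 3-partition $\mathscr P$ for this pivot, so $I(u,v)\ge I(a,b)\ge\mu$ by (2). By (1) and (3), $u$ and $v$ lie in the same part of $\mathscr Z$. □

## 5 Time complexity of Algorithm MIN4PARTITION

We count *calls*, each of which minimizes a submodular function on at most $n$ elements. As usual, $\tau(n)$ includes oracle time and is at least the time needed to write down a set and evaluate $f$ on it. The calls then dominate all other work.

**Lemma 5.1** *For fixed $s$ and $n\ge2s$, a minimum $s$-size 2-partition can be found with $O(n^s)$ calls. For $s\in\{2,3,4\}$, the tree $T_s(f)$ has $O(n)$ nodes and can be built with $O(n^{s+1})$ calls, and $|L_s(f)|=O(n^s)$.*

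*Proof* Fix a set $R$ of $2s-1$ elements. One side of any 2-partition contains $s$ of them. So it suffices to minimize the submodular function $d$ over $\{X:S\subseteq X\subseteq V\setminus S'\}$ for all disjoint $s$-element sets $S\subseteq R$ and $S'\subseteq V$.

By induction, a subtree whose root has $m\ge3$ elements has at most $m-3$ internal nodes. Indeed, suppose the root is internal, so that $m\ge19$. If both sides have at least 8 elements, the children have $|C|+1$ and $|D|+1$ elements, and $1+(|C|-2)+(|D|-2)=m-3$. Otherwise one child has $m-1$ elements, and the other has at most 8 and is a leaf.

Each child has just one element that its parent lacks. It therefore adds only $O(n^{s-1})$ sets to $L_s(f)$, and the root adds $O(n^s)$. □

Thus MIN2PARTITION makes $O(n)$ calls, and MIN3PARTITION makes $O(n^3+n^2\cdot n)=O(n^3)$. In MIN4PARTITION, building $T_3(f)$ takes $O(n^4)$ calls, and the first loop takes $O(n^3\cdot n^3)$. The second loop takes $O(n^5+n^4\cdot n)$ calls for each of $O(n)$ nodes. Together with Proposition 3.1, this gives the main theorem of [5].

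**Theorem 5.1** *Let $f:2^V\to\mathbb R$ be a submodular function given by a value oracle, with $n=|V|\ge4$. Then MIN4PARTITION finds a minimum 4-partition of $f$ in $O(n^6\tau(n))$ time.*

## 6 Concluding remark

The assumption $k=4$ enters twice. When there is no pivot, some side meets at most two parts of the optimum. Also, merging two parts leaves a 3-partition, which in the stable case is recovered from any one of its parts by a single minimum 2-partition. For $k=5$, Lemma 4.1(b) allows a side to meet three parts, and we do not know whether the present argument extends to give a shorter proof of the theorem of [6].

## References

1. Chandrasekaran, K., Chekuri, C.: Hypergraph $k$-cut for fixed $k$ in deterministic polynomial time. Math. Oper. Res. (2022). https://doi.org/10.1287/moor.2021.1250
2. Goldschmidt, O., Hochbaum, D.S.: A polynomial algorithm for the $k$-cut problem for fixed $k$. Math. Oper. Res. **19**, 24–37 (1994)
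3. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
4. Guiñez, F., Queyranne, M.: The size-constrained submodular $k$-partition problem. Unpublished manuscript (2012), as cited in [5]
5. Hirayama, T., Liu, Y., Makino, K., Shi, K., Xu, C.: A polynomial time algorithm for finding a minimum 4-partition of a submodular function. Math. Program. **207**, 717–732 (2024)
6. Liu, Y., Shi, K., Xu, C.: A polynomial time algorithm for finding a minimum 5-partition of a submodular function. arXiv:2611.21187 (2026)
7. Okumoto, K., Fukunaga, T., Nagamochi, H.: Divide-and-conquer algorithms for partitioning hypergraphs and submodular systems. Algorithmica (2010). https://doi.org/10.1007/s00453-010-9483-0
8. Queyranne, M.: Minimizing symmetric submodular functions. Math. Program. **82**, 3–12 (1998)
9. Rodado Amaris, A.: When is greedy exact for weighted minimum 3-cut? arXiv:2610.34851 (2026)
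10. Vazirani, V.V., Yannakakis, M.: Suboptimal cuts: their enumeration, weight and number. In: ICALP 1992, pp. 366–377. Springer (1992)
11. Xiao, M.: Finding minimum 3-way cuts in hypergraphs. Inf. Process. Lett. **110**, 554–558 (2010)
12. Zhao, L., Nagamochi, H., Ibaraki, T.: Greedy splitting algorithms for approximating multiway partition problems. Math. Program. **102**, 167–183 (2005)
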